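# Half-Integer Rates of Gauss–Seidel Methods for log x Entropy Without a Positive Feasible Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual Gauss–Seidel method of Censor and Lent for log x entropy, and its proximal variant due to Auslender, without assuming that some feasible point is positive. The dual functional may then be unbounded below. Provided that the feasible polyhedron is nonempty and bounded and that the steps are defined, the primal sequence still converges to the analytic center. Each variable either decays geometrically or is asymptotic to $\xi k^{-\ell/2}$ after $k$ sweeps. Here, $\ell$ is an integer given by an explicit reduction of the constraints, and $\xi>0$ does not depend on the starting point. Every integer $\ell\ge0$ occurs for the exact method. For the proximal variant, $\ell=1$ for all the variables that vanish on the polyhedron.

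**Key Words.** Convex analysis, duality, Gauss–Seidel methods, Burg entropy, analytic center, rates of convergence.

## 1. Introduction

Censor and Lent (Ref. 1) maximize $\sum_j\log x_j$ over the polyhedron $P=\{x\ge0: Ax=b\}$ by minimizing the dual functional exactly along each coordinate in turn. Auslender (Ref. 2) isolated two properties of this functional: its stationary sequences are minimizing, and the associated primal sequences converge. He deduced the convergence of a variant in which each coordinate step carries a proximal term. Both papers assume that $P$ is bounded and contains a positive vector.

The last assumption fails as soon as the equations, taken together, force one variable to vanish. This need not be visible on any single equation, and the algorithms can still be run. We ask what they compute in that case, and how fast.

The usual arguments do not apply. The dual functional is unbounded below, and the Bregman distance to every point of $P$ is infinite. The convergence theorems that we know for such methods (Refs. 1–6) all require a feasible point of finite cost. The situation is different for $x\log x$ entropy, which is finite on the boundary; there, convergence without a positive feasible point is classical, and rates are known (Refs. 7 and 8). The closest recent works concern boundary cases of the Tyler and Sinkhorn iterations (Ref. 9) and mirror descent with a logarithmic barrier (Ref. 10). These are other algorithms, and we have found no treatment of the present question.

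We prove that, if $P$ is nonempty and bounded and the steps are defined, the primal sequence converges to the analytic center of $P$. We also find the order of decay of every variable. In Section 2, we attach to each index $j$ a depth $\ell(j)\in\{0,1,2,\ldots,\infty\}$. Variables of infinite depth decay geometrically, and the others satisfy

$$\lim_{k\to\infty}k^{\ell(j)/2}x_j^k=\xi_j>0.$$

In particular, the whole primal sequence converges either linearly or at the exact rate $k^{-1/2}$. The proximal term changes the exponents, since it brings every vanishing variable to depth one. For Auslender's variant, the dual values decrease like $-(r/2)\log k$, where $r$ is the number of variables vanishing on $P$.

In Section 3, we establish the orders of magnitude. In Section 4, we prove that the limits exist, characterize them, and give examples.

## 2. Preliminaries

**2.1. The Dual Functional and the Algorithm.** Let $A=(a_{ij})$ be an $(m,n)$ real matrix with nonzero rows $a_i$, and let $b\in\mathbb R^m$. Inverses of vectors are taken componentwise. With $y=-p$ in the notation of Ref. 2, the dual functional is

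$$h(y)=b\cdot y-\sum_{j=1}^n\log t_j(y)-n,\qquad t(y)=A^ty, \tag{1}$$

on $\operatorname{dom}h=\{y:t(y)>0\}$. The associated primal point is $x(y)=1/t(y)$, and $\nabla h(y)=b-Ax(y)$.

Fix numbers $\gamma_1,\ldots,\gamma_m\ge0$.

**Algorithm 2.1.** Choose $y^0\in\operatorname{dom}h$. In sweep $k$, set $y^{k,0}=y^k$ and, for $i=1,\ldots,m$,

$$y^{k,i}=y^{k,i-1}+s_i^ke_i,\qquad s_i^k=\arg\min_s\{h(y^{k,i-1}+se_i)+\gamma_is^2/2\}.$$

Then, set $y^{k+1}=y^{k,m}$.

We write $x^k,t^k,x^{k,i}$ for $x(y^k),t(y^k),x(y^{k,i})$. The choice $\gamma_i=0$ for all $i$ is the method of Ref. 1. The choice $\gamma_i=1$ for all $i$ is Algorithm 4.1 of Ref. 2 with scalar blocks.

Unless stated otherwise, we assume throughout that:

(C1) $Ax=0$ and $x\ge0$ imply $x=0$;

(C2′) $P$ is nonempty;

(C3) if $\gamma_i=0$, the single equation $a_i\cdot x=b_i$ has a positive solution.

Assumption (C2′) replaces Assumption (C2) of Ref. 2, which requires a positive vector in $P$. The letters $c,C$ denote positive constants, which may change from line to line and depend on $A,b,\gamma,y^0$. We write $f\asymp g$ when $cg\le f\le Cg$.

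By (C1), $P$ is bounded and $\operatorname{dom}h$ is nonempty. The identity $t^0\cdot x=y^0\cdot Ax$ gives

$$\|x(y)\|\le C(1+\|\nabla h(y)\|). \tag{2}$$

The steps are well defined. This is clear if $\gamma_i>0$. If $\gamma_i=0$ and $\bar x>0$ solves equation $i$, the function to be minimized is, up to a constant, $\sum_j(\bar x_jt_j-\log t_j)$, which is inf-compact and strictly convex in $s$.

Consider one step, of size $s$ along $e_i$, from $y$ to $y^+$. Its optimality condition is

$$a_i\cdot x^+-b_i=\gamma_is. \tag{3}$$

Thus, (C3) is also necessary for the steps to exist. Setting $\rho_j=x_j^+/x_j=t_j/t_j^+$, we have

$$1-\rho_j=sa_{ij}x_j^+,\qquad\sum_j(1-\rho_j)=b_is+\gamma_is^2. \tag{4}$$

Consequently,

$$h(y)-h(y^+)=\sum_j\varphi(\rho_j)+\gamma_is^2,\qquad\varphi(\rho)=\rho-1-\log\rho\ge0. \tag{5}$$

**2.2. Depth of a Variable.** Start with $N_0=\{1,\ldots,n\}$ and $I_0=\{1,\ldots,m\}$. For $\ell\ge0$, define

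$$P_\ell=\{x\ge0:\operatorname{supp}x\subset N_\ell,\ a_i\cdot x=b_i\text{ for all }i\in I_\ell\},$$

$$N_{\ell+1}=\{j\in N_\ell:x_j=0\text{ for all }x\in P_\ell\},$$

$$I_{\ell+1}=\{i:\gamma_i=0,\ \operatorname{supp}a_i\subset N_{\ell+1}\}.$$

In words, we keep the variables forced to vanish, keep the exactly treated equations that involve only those variables, and repeat. The procedure resembles facial reduction (Ref. 11), but it continues on the eliminated variables and depends on how the equations are written.

Set

$$B_\ell=N_\ell\setminus N_{\ell+1},\qquad R_\ell=I_\ell\setminus I_{\ell+1}.$$

Let $d\ge0$ be the least integer with $B_{d+1}=\varnothing$. The sets $N_\ell$ and $I_\ell$ are constant for $\ell\ge d+1$; denote them by $N_\infty$ and $I_\infty$.

**Definition 2.1.** The depth of $j$ is $\ell(j)=\ell$ if $j\in B_\ell$, and $\ell(j)=\infty$ if $j\in N_\infty$. We set

$$J=B_0\cup\cdots\cup B_d,\qquad\nu=\sum_{j\in J}\ell(j).$$

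The sets $B_1,\ldots,B_d$ are nonempty, while $B_0$ may be empty. We have $b_i=0$ for $i\in I_1$, so that every $P_\ell$ is nonempty. We shall often use the following consequence of the definitions:

(T) A row $i\in R_\ell$ vanishes outside $N_\ell$. Either it has a nonzero entry in $B_\ell$, or $\ell=0$ and $\gamma_i>0$.

By averaging, choose $z^\ell\in P_\ell$ with support exactly $B_\ell$. Then,

$$z^0\cdot t(y)=b\cdot y,\qquad z^\ell\cdot t(y)=\sum_{i\notin I_\ell}(a_i\cdot z^\ell)y_i\quad(\ell\ge1). \tag{6}$$

For $j\in N_{\ell+1}$, the linear program $\max\{x_j:x\in P_\ell\}$ has value zero. Adding optimal dual solutions of these programs, we obtain a vector $w^\ell$ with

$$\operatorname{supp}w^\ell\subset I_\ell,\quad b\cdot w^\ell=0,\quad A^tw^\ell\ge0,\quad\operatorname{supp}A^tw^\ell=N_{\ell+1}. \tag{7}$$

The components of $A^tw^\ell$ in $B_\ell$ vanish because $z^\ell\cdot A^tw^\ell=0$. It follows that

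$$x_j\le C\max_{i\in I_\ell}|a_i\cdot x-b_i|,\qquad\forall x\ge0,\ \forall j\in N_{\ell+1}. \tag{8}$$

**2.3. Stationary Sequences.** The analytic center $x^*$ of $P$ (Ref. 12) is the unique maximizer of $\sum_{j\in B_0}\log x_j$ on $P$. It is the only point of $P$ that is positive on $B_0$ and whose inverse agrees on $B_0$ with a vector in the range of $A^t$. The next proposition expresses the continuity of the analytic center in the form that we need.

**Proposition 2.1.** There exists $\eta>0$ such that $\|\nabla h(y)\|\le\eta$ implies $t_j(y)\asymp1$ for $j\in B_0$. Moreover, $x(y)\to x^*$ as $\nabla h(y)\to0$.

**Proof.** The lower bound on $t_j$ follows from (2). The system $z\ge0$, $Az=Ax(y)$ is consistent. By Hoffman's theorem (Ref. 13), it has a solution with $\|z-z^0\|\le C\|\nabla h(y)\|$, where $C$ depends only on $A$. For $\eta$ small, $z\ge z^0/2$, and hence

$$z^0\cdot t(y)\le2z\cdot t(y)=2x(y)\cdot t(y)=2n.$$

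This gives the upper bound. As $\nabla h(y)\to0$, the points $x(y)$ remain bounded, and each limit point has the properties that characterize $x^*$. □

## 3. Orders of Magnitude of the Iterates

**3.1. First Bounds.** We begin with rough estimates.

**Proposition 3.1.** There exist $C$ and $q$ such that, for every $K\ge2$, throughout sweeps $0,\ldots,K$,

$$t_j\le e^{CK}\ \ (\text{all }j),\qquad t_j\le K^q\ \ (j\in J),\qquad|s_i^k|\le K^{q-1}\ \ (i\notin I_\infty). \tag{9}$$

**Proof.** By (4), every step satisfies $b_is+\gamma_is^2\le n$. Thus, $|s|\le C$ if $\gamma_i>0$.

Let $\gamma_i=0$ and $s\ne0$. If $sa_{ij}<0$ for some $j$, then $|s|\le Ct_j$. Otherwise, (C3) gives $b_is>0$, so that $|s|\le n/|b_i|$. In all cases, a step multiplies $1+\max_jt_j$ by a bounded factor. This proves the first bound.

Since $h$ decreases, (1) and (6) now give $z^0\cdot t\le CK$. Hence, $t_j\le CK$ on $B_0$. Suppose that $t$ is polynomially bounded on $B_0,\ldots,B_\ell$. By (T), so are the steps in $R_0,\ldots,R_\ell$, and therefore the corresponding coordinates of $y$. By (6), $t$ is polynomially bounded on $B_{\ell+1}$. Induction completes the proof. □

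We take $q$ large enough that also $t_j^0\le2^q$ for all $j$.

**3.2. Variables of Infinite Depth.** A decrease of $h$ could be due to only a few of the variables. To control all those of infinite depth, we modify the logarithm at large arguments.

**Theorem 3.1.** Under Assumptions (C1), (C2′), (C3), for $j\in N_\infty$ and $k$ large,

$$e^{-Ck}\le x_j^{k,i}\le e^{-ck},\qquad i=0,\ldots,m.$$

**Proof.** The lower bound is in (9). Fix $K\ge2$, $T\ge K^q$, and $0<\varepsilon\le1$. The constants below do not depend on $K$ or $T$; in (i) and (ii), they do not depend on $\varepsilon$ either.

Set $\theta(t)=\min\{1,(T/t)^\varepsilon\}$. Let $\psi$ be the primitive of $-\theta(t)/t$ that equals $-\log t$ on $]0,T]$. Then, $\psi''(t)\ge\theta(t)/t^2$ for $t\ne T$, and

$$-1/\varepsilon\le\psi(t)+\log\min\{t,T\}\le0. \tag{10}$$

Define

$$\Phi(y)=b\cdot y+\sum_j\psi(t_j(y)),\qquad X_k=\max\{x_j^{k,i}:j\in N_\infty,\ 0\le i\le m\}.$$

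(i) For a step in a sweep $k\le K$, we have

$$\Phi(y)-\Phi(y^+)=\sum_jD_j+\Big[\sum_j\theta(t_j^+)(1-\rho_j)-b_is\Big], \tag{11}$$

where

$$D_j=\psi(t_j)-\psi(t_j^+)-\psi'(t_j^+)(t_j-t_j^+)\ge0.$$

If $i\notin I_\infty$, then, by (4) and (9), the bracket in (11) equals

$$\gamma_is^2-\sum_j(1-\theta(t_j^+))sa_{ij}/t_j^+\ge-C|s|/T\ge-C/K.$$

If $i\in I_\infty$, then $b_i=\gamma_i=0$. Thus, $\sum_j(1-\rho_j)=0$, which implies $|1-\rho_j|\le n$. Let $\mu$ be the least of the $t_j^+$ with $a_{ij}\ne0$. By (4), $|s|\le C\mu$ and $|1-\rho_j|\le C\mu/t_j^+$. For $t\ge\mu$, we also have

$$0\le\theta(\mu)-\theta(t)\le\varepsilon\theta(\mu)\log(t/\mu).$$

Since $(\mu/t)\log(t/\mu)\le1$ and $\mu\ge1/X_k$, the bracket equals

$$\sum_j(\theta(t_j^+)-\theta(\mu))(1-\rho_j)\ge-C\varepsilon\,\theta(1/X_k).$$

(ii) We show that, in each sweep, some $D_j$ is at least $c\,\theta(1/X_k)$. Let $\bar x$ be a point of the sweep at which $X_k$ is attained. By (8) with $\ell=d+1$, some $i\in I_\infty$ satisfies $|a_i\cdot\bar x|\ge cX_k$. On the other hand, $a_i\cdot x^{k,i}=0$. Hence, some step of the sweep changes some $x_j$, $j\in N_\infty$, by at least $c_0X_k$, where $0<c_0<1$ is fixed.

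For this step, let $\alpha=\min\{t_j,t_j^+\}$ and $\beta=\max\{t_j,t_j^+\}$. Then,

$$\alpha\le1/(c_0X_k),\qquad\beta\ge(1+c_0)\alpha,\qquad D_j=\int_\alpha^\beta|t_j-v|\,\psi''(v)\,dv.$$

Restricting the integral to the middle third of $[\alpha,(1+c_0)\alpha]$ gives $D_j\ge c\,\theta(2\alpha)$. The claim follows, since $\theta(\lambda t)\ge\theta(t)/\lambda$ for $\lambda\ge1$.

(iii) Fix $\varepsilon$ small enough. By (i) and (ii), there is $c_1>0$ such that, for $k_0\le k\le K$,

$$\Phi(y^{k+1})\le\Phi(y^k)-c_1\theta(1/X_k)+C/K,\qquad\Phi(y^{k,i})\le\Phi(y^{k_0})+C. \tag{12}$$

Introduce

$$\hat h(y)=b\cdot y-\sum_{j\in J}\log t_j(y).$$

By (6), $b\cdot y\ge0$. Thus, (9) and (10) show that, in sweeps $0,\ldots,K$,

$$\hat h\ge-C\log K,\qquad\Phi=\hat h-\sum_{j\in N_\infty}\log\min\{t_j,T\}+O(1). \tag{13}$$

First, take $T=K^q$. Since $\Phi(y^0)=h(y^0)+n$, relations (12) and (13) give $\hat h\le C\log K$ in these sweeps.

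Next, for $K$ large, take $T=\exp(c_1K/(2n))$. By (10), $\Phi\ge-c_1K/2-C$. If $X_k\ge1/T$ held for all $k<K$, then (12) would give $\Phi(y^K)\le C-c_1K$, which is impossible. Therefore, $X_{k_0}<1/T$ for some $k_0<K$, and

$$\Phi(y^{k_0})\le C\log K-|N_\infty|\log T.$$

By (12) and (13), every point of sweep $K$ satisfies

$$\sum_{j\in N_\infty}\log\big(T/\min\{t_j,T\}\big)\le C\log K.$$

The terms are nonnegative, so that $t_j\ge TK^{-C}$ for every $j\in N_\infty$. □

**3.3. Variables of Finite Depth.** Set

$$\delta_k=\sum_{i=1}^m\Big[\sum_{j\in J}\varphi(x_j^{k,i}/x_j^{k,i-1})+\gamma_i(s_i^k)^2\Big],\qquad S_k=\sum_{l<k}\delta_l.$$

A step in $I_\infty$ neither changes $\hat h$ nor contributes to $\delta_k$. By (4), any other step decreases $\hat h$ by its contribution to $\delta_k$, minus $\sum_{j\in N_\infty}sa_{ij}x_j^+$. Proposition 3.1 and Theorem 3.1 therefore give

$$\hat h(y^k)-\hat h(y^{k+1})=\delta_k+O(e^{-ck}),\qquad\hat h(y^k)=-S_k+O(1),\qquad\hat h(y^{k,i})\le C. \tag{14}$$

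Since $\varphi(\rho)\ge(\rho-1)^2/(2\max\{1,\rho\}^2)$, each step of sweep $k$ satisfies

$$|sa_{ij}|\le\sqrt{2\delta_k}\,\max\{t_j,t_j^+\}\quad(j\in J),\qquad\gamma_is^2\le\delta_k. \tag{15}$$

Also, over any set of sweeps on which $\delta_k$ is bounded,

$$(x_j^{k,i}/x_j^k)^{\pm1}=1+O(\sqrt{\delta_k}),\qquad j\in J. \tag{16}$$

**Theorem 3.2.** Assume (C1), (C2′), (C3). If $d=0$, then $\delta_k\to0$ and $x^k\to x^*$. If $d\ge1$, then, for $k\ge2$ and $0\le\ell\le d$,

$$S_k=(\nu/2)\log k+O(1),\qquad x_j^{k,i}\asymp k^{-\ell/2}\quad(j\in B_\ell), \tag{17}$$

$$|y_i^k|\le Ck^{(\ell+1)/2},\qquad|s_i^k|\le C\sqrt{\delta_k}\,k^{\ell/2}\quad(i\in R_\ell). \tag{18}$$

**Proof.** Finitely many sweeps affect only the constants, so we take $k$ large.

(i) Call sweep $k$ *slow* if $\delta_k\le\bar\delta$, where $\bar\delta\in\,]0,1]$ is fixed below. Let $M_\ell=\max_{j\in N_\ell}x_j^k$. By (3),

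$$a_i\cdot x^k-b_i=a_i\cdot(x^k-x^{k,i})+\gamma_is_i^k.$$

For a slow sweep, (15), (16), and Theorem 3.1 give

$$\|\nabla h(y^k)\|\le C\sqrt{\delta_k}\,(1+M_0)+Ce^{-ck}.$$

In view of (2), we can fix $\bar\delta$ so that, for all slow sweeps with $k$ large,

$$\|\nabla h(y^k)\|\le C\sqrt{\delta_k}+Ce^{-ck}\le\eta. \tag{19}$$

By Proposition 2.1 and (16), $t_j\asymp1$ on $B_0$ throughout such a sweep.

If $d=0$, then $\hat h=\sum_{j\in B_0}(z_j^0t_j-\log t_j)$ is bounded below. Hence, $\sum_k\delta_k<\infty$, and (19) and Proposition 2.1 finish the proof. From now on, let $d\ge1$.

(ii) For a slow sweep, $1\le\ell\le d$, and $i\in I_\ell$, the same computation gives

$$|a_i\cdot x^k|\le C\sqrt{\delta_k}\,M_\ell+Ce^{-ck}. \tag{20}$$

We apply (8) successively to (19) and (20). The exponential terms can be absorbed, because $M_\ell\ge k^{-q}$ for $1\le\ell\le d$. We obtain $M_\ell\le C\delta_k^{\ell/2}$ for these $\ell$, and hence

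$$\hat h(y^k)\le C+(\nu/2)\log\delta_k.$$

Set $E_k=\exp(2S_k/\nu)\ge1$. By (14), the last inequality gives $\delta_kE_k\ge c$. This also holds for the sweeps that are not slow. Now, $E_{k+1}-E_k\ge2\delta_kE_k/\nu$, so that

$$E_k\ge c(k+1),\qquad\Delta_k:=\sqrt{E_{k+1}}-\sqrt{E_k}\ge\delta_k\sqrt{E_k}/\nu\ge c\sqrt{\delta_k}. \tag{21}$$

(iii) We turn this lower bound on the decrease into a bound on the distance traveled, as is done with the Łojasiewicz inequality (see Ref. 14).

Let $i\in R_0$. If the sweep is slow, or if $\gamma_i>0$, then (T) and (15) give $|s_i^k|\le C\sqrt{\delta_k}$. In the remaining case, we use

$$z^0\cdot t=\hat h+\sum_{j\in J}\log t_j\le C\log k,$$

which holds throughout the sweep. It gives $|s_i^k|\le C\log k$, whereas $\Delta_k\ge c\sqrt k$ because $\delta_k>\bar\delta$. Thus, $|s_i^k|\le C\Delta_k$ in all cases, and $|y_i^k|\le C\sqrt{E_k}$.

Let $1\le\ell\le d$, and suppose that $|y_i^k|\le CE_k^{\ell/2}$ for all $k$ and all $i\notin I_\ell$. For $j\in B_\ell$, (6) gives

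$$t_j^k\le CE_k^{\ell/2}, \tag{22}$$

as well as $t_j\le CE_{k+1}^{\ell/2}$ throughout sweep $k$. For $i\in R_\ell$, (T), (15), and (21) then yield

$$|s_i^k|\le C\Delta_kE_{k+1}^{\ell/2}\le C\big(E_{k+1}^{(\ell+1)/2}-E_k^{(\ell+1)/2}\big).$$

Hence, $|y_i^k|\le CE_k^{(\ell+1)/2}$. By induction, this bound and (22) hold for $1\le\ell\le d$.

(iv) By (14),

$$\sum_{j\in B_0}(z_j^0t_j^k-\log t_j^k)+\sum_{\ell=1}^d\sum_{j\in B_\ell}\log\big(E_k^{\ell/2}/t_j^k\big)=\hat h(y^k)+S_k=O(1).$$

Every term on the left is bounded below, by (22). Therefore, every term is bounded, and

$$t_j^k\asymp E_k^{\ell(j)/2},\qquad j\in J. \tag{23}$$

(v) It remains to bound $E_K$ from above. By (13) and (14), $S_K\le C\log K$. Thus, at most $C\log K$ of the first $K$ sweeps are not slow. Using (23) on $B_1$, then (6) and the step bounds in (iii), we get

$$\sqrt{E_K}\le C\sum_{i\in R_0}|y_i^K|\le C\log^2K+C\sum_{k<K}\sqrt{\delta_k}.$$

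By (21) and the Cauchy–Schwarz inequality,

$$\sum_{k<K}\sqrt{\delta_k}\le\Big(\sum_{k<K}\delta_kE_k^{1/2}\Big)^{1/2}\Big(\sum_{k<K}E_k^{-1/2}\Big)^{1/2}\le CE_K^{1/4}K^{1/4}.$$

Hence, $E_K\le CK$, and so $E_k\asymp k$. This is the first part of (17), and it shows that $\delta_k$ is bounded. The other assertions follow from (iii), (23), (16), and (15). □

**Remark 3.1.** The order of the rows within a sweep has not been used. Theorems 3.1 and 3.2 remain true if each sweep has its own order.

## 4. Limits of the Rescaled Iterates

**4.1. The Limiting Constants.** Denote by $G_\ell$ the submatrix of $A$ with rows $R_\ell$ and columns $B_\ell$. For $1\le\ell\le d$, denote by $H_\ell$ the submatrix with rows $R_{\ell-1}$ and columns $B_\ell$, and set

$$V_\ell=\ker G_{\ell-1}^t,\qquad\Omega_\ell=\{u\in V_\ell:H_\ell^tu+\operatorname{range}G_\ell^t\text{ contains a positive vector}\}.$$

Matrices with no rows or no columns are understood as zero maps. The set $\Omega_\ell$ is convex and open in $V_\ell$. By (7), it contains the restriction of $w^{\ell-1}$ to $R_{\ell-1}$.

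The positive vector $z^\ell_{B_\ell}$ belongs to $\ker G_\ell$. Hence, the positive part of $H_\ell^tu+\operatorname{range}G_\ell^t$ is bounded, locally uniformly in $u$. For $u\in\Omega_\ell$, let $\tau_\ell(u)$ maximize $\sum_j\log\tau_j$ on this set. It is the unique solution of

$$\tau>0,\qquad\tau-H_\ell^tu\in\operatorname{range}G_\ell^t,\qquad G_\ell(1/\tau)=0. \tag{24}$$

By the implicit function theorem, it depends smoothly on $u$.

We now define positive vectors $\xi^\ell=(\xi_j)_{j\in B_\ell}$, starting from $\xi^0=x^*_{B_0}$. Given $\xi^{\ell-1}$, let $L_\ell$ be the lower triangular part, diagonal included, of

$$G_{\ell-1}\operatorname{diag}(\xi^{\ell-1})^2G_{\ell-1}^t+\operatorname{diag}(\gamma_i)_{i\in R_{\ell-1}}.$$

**Proposition 4.1.** For $1\le\ell\le d$, there is a unique $u^\ell\in\Omega_\ell$ such that

$$H_\ell\xi^\ell-(\ell/2)L_\ell u^\ell\in V_\ell^\perp,\qquad\text{where }\xi^\ell=1/\tau_\ell(u^\ell). \tag{25}$$

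**Proof.** For $v\in V_\ell$, we have

$$v\cdot L_\ell v=\sum_{i\in R_{\ell-1}}\Big(\gamma_i+\frac12\sum_{j\in B_{\ell-1}}a_{ij}^2\xi_j^2\Big)v_i^2. \tag{26}$$

By (T), this quadratic form is positive definite.

Define $f(u)=-\sum_j\log\tau_\ell(u)_j$ on $\Omega_\ell$, and $f=+\infty$ elsewhere in $V_\ell$. As a partial minimum, $f$ is convex. It tends to $+\infty$ at the boundary points of $\Omega_\ell$, so it is closed. If $\Pi$ is the orthogonal projection onto $V_\ell$, then (24) gives $\nabla f(u)=-\Pi H_\ell(1/\tau_\ell(u))$. Thus, (25) reads

$$0\in\partial f(u)+(\ell/2)\Pi L_\ell u.$$

The sum of a maximal monotone operator and a positive definite linear map is maximal monotone and strongly monotone. Such an operator has exactly one zero (Ref. 15). □

The vectors $u^\ell$ and $\xi^\ell$ depend only on $A$, $b$, and $\gamma$, with the rows in their given order.

**4.2. Convergence.** On an inconsistent singular linear system, Gauss–Seidel iterates drift along the kernel (see Ref. 16). The proof below finds such a drift in each space $V_\ell$, driven by the variables of depth $\ell$.

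**Theorem 4.1.** Assume (C1), (C2′), (C3). For every starting point $y^0\in\operatorname{dom}h$, Algorithm 2.1 satisfies $x^k\to x^*$ and

$$k^{\ell/2}x^k_{B_\ell}\to\xi^\ell,\qquad k^{-\ell/2}y^k_{R_{\ell-1}}\to u^\ell,\qquad\ell=1,\ldots,d.$$

If $N_\infty=\varnothing$, then

$$h(y^k)=-(\nu/2)\log k+\sum_{j=1}^n\log\xi_j-|N_1|+o(1). \tag{27}$$

Otherwise, $-h(y^k)\asymp k$ for $k$ large.

**Proof.** The assertions on $h$ follow from the others, Theorem 3.1, and the identity $b\cdot y^k=x^*\cdot t^k$. By Theorem 3.2, we may suppose that $d\ge1$. Set

$$U_\ell^k=k^{-\ell/2}y^k_{R_{\ell-1}},\qquad\zeta_\ell^k=k^{\ell/2}x^k_{B_\ell}.$$

The $U_\ell^k$ are bounded, and the $\zeta_\ell^k$ stay in a compact subset of the open positive orthant. For fixed $0<\alpha<\beta$, (17) gives

$$\sum_{\alpha K\le k\le\beta K}\delta_k=O(1),\qquad K\to\infty. \tag{28}$$

With (18) and the Cauchy–Schwarz inequality, this yields

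$$\|U_\ell^{k'}-U_\ell^k\|\le C\sqrt{(k'-k)/k},\qquad k\le k'\le2k. \tag{29}$$

(i) Consider indices $k\to\infty$ along which $\delta_k\to0$ and $U_\ell^k\to U$. We claim that, along these indices,

$$x^k\to x^*,\qquad U\in\Omega_\ell,\qquad\zeta_\ell^k\to1/\tau_\ell(U). \tag{30}$$

The first assertion follows from (19) and Proposition 2.1. By (T), (17), and (18),

$$G_{\ell-1}^ty^k_{R_{\ell-1}}=O(k^{(\ell-1)/2}),$$

$$t^k_{B_\ell}=G_\ell^ty^k_{R_\ell}+H_\ell^ty^k_{R_{\ell-1}}+O(k^{(\ell-1)/2}).$$

The first relation shows that $U\in V_\ell$. By (20), (17), and Theorem 3.1, we also have $G_\ell\zeta_\ell^k\to0$. Hence, every limit point of $1/\zeta_\ell^k$ solves (24) with $u=U$. This proves (30).

(ii) We show that $\delta_k\to0$ along the whole sequence. By (28), there are integers

$$k^-\in[k-\sqrt k,k],\qquad k^+\in[k+1,k+1+\sqrt k],$$

with $\delta_{k^\pm}\le C/\sqrt k$. Take any subsequence along which all the $U_\ell^k$ converge. By (29), the $U_\ell^{k^\pm}$ have the same limits. By (30), the two quantities

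$$\hat h(y^{k^\pm})+(\nu/2)\log k^\pm$$

then have the same finite limit. Therefore, (14) gives

$$0\le\delta_k\le S_{k^+}-S_{k^-}\to0$$

along this subsequence. By compactness, $\delta_k\to0$. In particular, $x^k\to x^*$.

(iii) We proceed by induction on $\ell\ge1$, supposing that $k^{(\ell-1)/2}x^k_{B_{\ell-1}}\to\xi^{\ell-1}$. Write $R=R_{\ell-1}$, and omit the subscript $\ell$ from $V,H,L,U,\zeta,\tau$.

Fix $v\in V$. Since $b_R=G_{\ell-1}z^{\ell-1}_{B_{\ell-1}}$, we have $v\cdot b_R=0$. Multiplying (3) by $v_i$, summing over $R$, and using $G_{\ell-1}^tv=0$, we obtain

$$\sum_{i\in R}v_i\Big[\gamma_is_i^k+\sum_{j\in B_{\ell-1}}a_{ij}(x_j^k-x_j^{k,i})\Big]=\sum_{i\in R}v_i\sum_{j\in N_\ell}a_{ij}x_j^{k,i}. \tag{31}$$

The right side is $k^{-\ell/2}(v\cdot H\zeta^k+o(1))$. On the left, for $j\in B_{\ell-1}$,

$$x_j^k-x_j^{k,i}=x_j^kx_j^{k,i}\sum_{i'\le i}a_{i'j}s_{i'}^k,\qquad x_j^kx_j^{k,i}=k^{1-\ell}(\xi_j^2+o(1)).$$

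Rows $i'\in I_\ell$ do not contribute to this sum. By (18), the steps in $R$ are $O(\sqrt{\delta_k}\,k^{(\ell-1)/2})$, and those in $R_0,\ldots,R_{\ell-2}$ are $O(\sqrt{\delta_k}\,k^{(\ell-2)/2})$. Finally, $\gamma_i=0$ on $R$ unless $\ell=1$. Thus, (31) becomes

$$v\cdot Ls_R^k=k^{\ell/2-1}\Big[v\cdot H\zeta^k+o\big(1+\sqrt{k\delta_k}\big)\Big]. \tag{32}$$

(iv) Interpolate $y_R^k$ linearly in $k$, and set $Y_K(\lambda)=K^{-\ell/2}y_R^{\lambda K}$ for $\lambda>0$. By (29) and the Arzelà–Ascoli theorem, every sequence of integers $K\to\infty$ has a subsequence along which $Y_K$ converges locally uniformly to a continuous function $Y$.

Set $U(\lambda)=\lambda^{-\ell/2}Y(\lambda)$. By (ii) and (30), $U(\lambda)\in\Omega_\ell$ and

$$\zeta^{\lfloor\lambda K\rfloor}\to\zeta(\lambda):=1/\tau(U(\lambda)).$$

The functions $U$, $\zeta$, and $1/\zeta$ are bounded on the whole of $]0,\infty[$.

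Sum (32) over $\alpha K\le k<\beta K$, and divide by $K^{\ell/2}$. The errors tend to zero, because (28) gives $\sum\sqrt{k\delta_k}=O(K)$ on this range. By dominated convergence,

$$v\cdot L(Y(\beta)-Y(\alpha))=\int_\alpha^\beta\lambda^{\ell/2-1}\,v\cdot H\zeta(\lambda)\,d\lambda,\qquad\forall v\in V.$$

By (26), each $g\in\mathbb R^R$ determines a unique $Qg\in V$ with $LQg-g\in V^\perp$. The map $Q$ is linear, and $g\cdot Qg\ge0$. We have proved that $Y'=\lambda^{\ell/2-1}QH\zeta$, while (25) says that $QH\xi^\ell=(\ell/2)u^\ell$. Denoting by a dot the derivative with respect to $\sigma=\log\lambda$, we get

$$\dot U=Qg-(\ell/2)(U-u^\ell),\qquad g=H(\zeta-\xi^\ell),\qquad\sigma\in\mathbb R. \tag{33}$$

(v) Set $r_j=\xi_j\tau_j(U)$ and $D=\sum_{j\in B_\ell}\varphi(r_j)$. By (24), $\zeta-\xi^\ell$ is orthogonal to the range of $G_\ell^t$. Hence,

$$\dot D=-g\cdot\dot U,$$

$$g\cdot(U-u^\ell)=(\zeta-\xi^\ell)\cdot(1/\zeta-1/\xi^\ell)=-\sum_j[\varphi(r_j)+\varphi(1/r_j)]\le-D.$$

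With (33), this gives $\dot D\le-(\ell/2)D$. Since $D$ is nonnegative and bounded as $\sigma\to-\infty$, it vanishes identically. Thus, $\zeta=\xi^\ell$ and $g=0$. The only bounded solution of (33) is then $U=u^\ell$.

Taking $\lambda=1$, we obtain $U^K\to u^\ell$ and $\zeta^K\to\xi^\ell$ along the subsequence. The original sequence of integers was arbitrary, so the induction is complete. □

The variables of depth zero follow the others at the same overall rate.

**Theorem 4.2.** Assume (C1), (C2′), (C3). If $d=0$, then $\|x^k-x^*\|\le Ce^{-ck}$. If $d\ge1$, then $\sqrt k\,(x^k-x^*)$ converges to a nonzero vector that does not depend on $y^0$.

**Proof.** Theorems 3.1 and 4.1 deal with the components in $N_1$. When $d\ge1$, they give the nonzero limit $\xi^1$ on $B_1$.

For the components in $B_0$, set

$$\omega=(\xi_jt_j-1)_{j\in B_0},\qquad g_i=(a_{ij}\xi_j)_{j\in B_0},\qquad f_i^k=\sum_{j\in N_1}a_{ij}x_j^{k,i}\quad(i\in R_0).$$

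By the characterization of $x^*$, the vector $\omega$ belongs to $Z=\operatorname{span}\{g_i:i\in R_0\}$. It tends to zero, also at the intermediate points of the sweeps, and only steps in $R_0$ change it.

For such a step, $\omega^+=\omega+sg_i$, and (3) reads

$$f_i^k-g_i\cdot\omega^++O(\|\omega^+\|^2)=\gamma_is.$$

Therefore,

$$\omega^+=T_i\omega+\frac{f_i^k\,g_i}{\|g_i\|^2+\gamma_i}+O(\|\omega^+\|^2),\qquad T_i=I-\frac{g_ig_i^t}{\|g_i\|^2+\gamma_i}.$$

The map $T_i$ fixes the vectors orthogonal to $g_i$ and strictly shortens all others. Thus, the product $\mathcal T$ of the $T_i$ over a sweep has norm less than one on $Z$. For a fixed linear map $W$ with values in $Z$, we obtain

$$\omega^{k+1}=\mathcal T\omega^k+Wf^k+O(\|\omega^k\|^2+\|f^k\|^2).$$

In particular, $\|\omega^{k+1}\|\le\kappa\|\omega^k\|+C\|f^k\|$ for some $\kappa<1$ and all large $k$.

If $d=0$, then $f^k$ decays geometrically, and so does $\omega^k$. If $d\ge1$, then $\sqrt k\,f^k\to H_1\xi^1$. It follows first that $\omega^k=O(k^{-1/2})$, and then that

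$$\sqrt k\,\omega^k\to(I-\mathcal T)^{-1}WH_1\xi^1,$$

where the inverse is taken on $Z$. Since $x_j=\xi_j/(1+\omega_j)$ on $B_0$, the theorem follows. □

**4.3. The Proximal Variant and the Exact Method.** When every $\gamma_i$ is positive, Assumption (C3) is void and $I_1=N_2=\varnothing$. Theorems 4.1 and 4.2 then take the following form.

**Corollary 4.1.** Assume (C1), (C2′), and $\gamma_i>0$ for all $i$. Suppose that exactly $r\ge1$ variables vanish on $P$. Then:

(i) $\sqrt k\,(x^k-x^*)$ converges, and its limit is positive in each of these $r$ variables;

(ii) $h(y^k)+(r/2)\log k$ converges;

(iii) $y^k/\sqrt k$ converges to a vector $u$ such that $b\cdot u=0$, $A^tu\ge0$, and $A^tu$ is positive exactly in these $r$ variables.

Thus, the divergence of the dual sequence counts the vanishing variables and supplies a certificate that they vanish.

**Example 4.1.** Every finite depth occurs for the exact method. Fix $d\ge1$, take $\gamma=0$, and consider the nonsingular system

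$$x_0=1,\qquad x_0+x_1=1,$$

$$x_\ell-x_\ell'=0\quad(1\le\ell\le d),\qquad x_\ell-x_\ell'+x_{\ell+1}=0\quad(1\le\ell<d).$$

Assumptions (C1), (C2′), (C3) hold, and $x_\ell,x_\ell'$ have depth $\ell$. Here, $u^\ell=(-\alpha_\ell,\alpha_\ell)$ for some $\alpha_\ell>0$, and both components of $\xi^\ell$ equal $2/\alpha_\ell$.

Taking the scalar product of (25) with $u^\ell$ gives $(\ell/2)\,u^\ell\cdot L_\ell u^\ell=|B_\ell|=2$. By (26), $\alpha_1=2$ and $\alpha_\ell^2=\alpha_{\ell-1}^2/(2\ell)$ for $\ell\ge2$. Therefore,

$$\lim_{k\to\infty}k^{\ell/2}x_\ell^k=\sqrt{2^{\ell-1}\,\ell!},\qquad1\le\ell\le d.$$

With the proximal variant, all of $x_1,\ldots,x_d$ are of order $k^{-1/2}$.

**Example 4.2.** Infinite depth also occurs. Take $\gamma=0$ and the equations $x_1-x_2=0$, $x_1-2x_2=0$. After a step on the first row, $t=(\alpha,\alpha)$ for some $\alpha>0$. The next two steps give $(3\alpha/4,3\alpha/2)$ and $(9\alpha/8,9\alpha/8)$. Hence, $x^{k+1}=(8/9)x^k$ for $k\ge1$. By Corollary 4.1, arbitrarily small fixed positive $\gamma_1,\gamma_2$ replace this linear rate by $k^{-1/2}$.

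**Remark 4.1.** Suppose that (C1) and (C3) hold but $P$ is empty. Since the cone $A\mathbb R_+^n$ is closed, $\|\nabla h\|$ is bounded away from zero. If a sweep decreased $h$ by a sufficiently small amount $\delta$, then (2), (3), and (5) would give $\|\nabla h(y^k)\|\le C\sqrt\delta$, as in (19). Hence, every sweep decreases $h$ by at least a fixed positive amount.

For Auslender's variant, under (C1) alone, there are therefore exactly three cases. The dual values converge if $P$ contains a positive vector. They decrease like $-(r/2)\log k$ if $P$ is nonempty and $r\ge1$ variables vanish on it. They decrease at least linearly in $k$ if $P$ is empty.

## References

1. CENSOR, Y., and LENT, A., *Optimization of log x Entropy over Linear Equality Constraints*, SIAM Journal on Control and Optimization, Vol. 25, pp. 921–933, 1987.
2. AUSLENDER, A., *Asymptotic Properties of the Fenchel Dual Functional and Applications to Decomposition Problems*, Journal of Optimization Theory and Applications, Vol. 73, No. 3, 1992.
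3. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Separable Costs and Linear Constraints*, Mathematical Programming, Vol. 38, pp. 303–321, 1987.
4. LUO, Z. Q., and TSENG, P., *On the Convergence of the Coordinate Descent Method for Convex Differentiable Minimization*, Journal of Optimization Theory and Applications, Vol. 72, pp. 7–35, 1992.
5. KIWIEL, K. C., *Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 22, pp. 326–349, 1997.
6. BAUSCHKE, H. H., and BORWEIN, J. M., *Legendre Functions and the Method of Random Bregman Projections*, Journal of Convex Analysis, Vol. 4, pp. 27–67, 1997.
7. SINKHORN, R., and KNOPP, P., *Concerning Nonnegative Matrices and Doubly Stochastic Matrices*, Pacific Journal of Mathematics, Vol. 21, pp. 343–348, 1967.
8. LÉGER, F., *A Gradient Descent Perspective on Sinkhorn*, Applied Mathematics and Optimization, Vol. 84, pp. 1843–1855, 2021.
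9. *Critical Convergence and Transition Laws for Tyler and Sinkhorn Iterations*, Preprint, arXiv:2612.50700.
10. DE MARCHI, A., MALITSKY, Y., and TAYLOR, A. B., *Mirror Descent Algorithms with Logarithmic Barriers*, Preprint, arXiv:2608.22834, 2026.
11. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
12. SONNEVEND, G., *An "Analytical Centre" for Polyhedrons and New Classes of Global Algorithms for Linear (Smooth, Convex) Programming*, Lecture Notes in Control and Information Sciences, Springer, Berlin, Germany, Vol. 84, pp. 866–875, 1986.
13. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
14. ATTOUCH, H., BOLTE, J., and SVAITER, B. F., *Convergence of Descent Methods for Semi-Algebraic and Tame Problems: Proximal Algorithms, Forward-Backward Splitting, and Regularized Gauss–Seidel Methods*, Mathematical Programming, Vol. 137, pp. 91–129, 2013.
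15. BAUSCHKE, H. H., and COMBETTES, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd Edition, Springer, Cham, Switzerland, 2017.
16. DAX, A., *The Convergence of Linear Stationary Iterative Processes for Solving Singular Unstructured Systems of Linear Equations*, SIAM Review, Vol. 32, pp. 611–635, 1990.
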